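\documentclass[reqno]{amsart}
\usepackage[a4paper,hmargin=2cm,vmargin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\epsilon}
\newcommand{\s}{\sigma}

\title[The rate of finite RSB on random regular graphs]{Finite replica symmetry breaking for the Ising spin glass on random regular graphs: the exact rate $K^{-4}$ in the glass phase at even connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We consider the zero-field $\pm J$ spin glass on a random regular graph of connectivity $c\ge3$, at a fixed inverse temperature $\beta<\infty$. We compare the best bound with $K$ steps of replica symmetry breaking (RSB) with the infimum of Concetti's full--RSB functional. If $c$ is even and $(c-1)\tanh^2\beta>1$, their difference lies between two positive multiples of $K^{-4}$, and step $K+1$ gains an amount of exact order $K^{-5}$. The upper bounds hold at every $\beta$ when $c$ is even or $c=3$, and up to a factor $K^{o(1)}$ when $c\ge5$ is odd. All the bounds come from one expansion, which describes the effect of splitting a level of an optimal order parameter in two.
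\end{abstract}
\maketitle

\section{Introduction}

Parisi obtained his solution of the Sherrington--Kirkpatrick model as the limit of a hierarchy of approximations, indexed by the number $K$ of steps of \emph{replica symmetry breaking} (RSB) \cite{Par}. Expansions near the critical point and numerical computations indicate that the error of the $K$-th approximation is of order $K^{-4}$ \cite{ABMM,SO}. That the hierarchy does not terminate was proved by Auffinger, Chen and Zeng at zero temperature \cite{ACZ}, and by Lopatto in the whole zero-field glass phase \cite{Lop}.

M\'ezard and Parisi \cite{MP} carried the scheme over to sparse graphs, where the order parameter becomes a tower of distributions of distributions. Their approximations are upper bounds for the free energy \cite{FL,PT,LO}. For even $p$--spin models with Poisson degrees, the infimum over $K$ is now known to be exact \cite{OAI,Pan}. On regular graphs, a variational formula of a different kind is given in \cite{CP}, and Concetti \cite{C18,C25} constructed a full--RSB functional that contains all the finite approximations. This manuscript studies how much is gained by passing to that functional.

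Fix $c\ge3$ and $\beta\in(0,\infty)$, and put $\theta:=\tanh\beta$. On a random $c$--regular graph $([N],\mathcal E)$ with independent uniform signs $J_{ij}$, let
\[
Z_N:=\sum_{\s\in\{-1,1\}^N}\exp\Big(\beta\sum_{(i,j)\in\mathcal E}J_{ij}\s_i\s_j\Big),\qquad f:=\limsup_{N\to\infty}\frac1N\E\log Z_N .
\]

We recall the functionals. Let $\omega_0,\dots,\omega_M$ be independent random variables, carrying \emph{exponents} $0=x_0\le x_1\le\dots\le x_M\le1$. The \emph{RSB expectation} $\Phi[X]$ of a bounded function $X(\omega)$ is defined by
\begin{equation}\label{eq:rec}
\Phi_M[X]:=X,\qquad \Phi_{j-1}[X]:=\frac1{x_j}\log\E_{\omega_j}e^{x_j\Phi_j[X]},\qquad \Phi[X]:=\E\,\Phi_0[X],
\end{equation}
where a step with exponent $0$ is a plain expectation. Set
\[
\psi_k(m_1,\dots,m_k):=\log\Big(\frac12\sum_{\tau=\pm1}\prod_{i=1}^k(1+\theta\tau m_i)\Big),\qquad \psi_e(m_1,m_2):=\log(1+\theta m_1m_2).
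\]
Take a function $\tilde m(\omega_0,\dots,\omega_K)\in[-1,1]$, and let $m_1,\dots,m_c$ be independent copies of $J\tilde m$, where $J$ is an independent uniform sign with exponent $0$. The $K$--RSB functional is
\begin{equation}\label{eq:PK}
\widehat{\mathcal P}_K:=2\log2+c\log\cosh\beta+2\Phi[\psi_c(m_1,\dots,m_c)]-c\,\Phi[\psi_e(m_1,m_2)].
\end{equation}
This is the functional of \cite{C25}, with its independent summands separated and its tower of distributions generated by independent variables as in \cite[Section 10]{C25}. In the full--RSB functional $\mathcal P$, the function $\tilde m$ depends on a Brownian path with Gaussian starting point, and the exponents are replaced by a probability measure $\mu$ on $[0,1]$. Then $\Phi[X]$ means $\E\phi(0)$, where $(\phi,r)$ is the adapted solution, with $\phi$ bounded, of
\[
\phi(q)=X-\int_q^1r(t)\cdot d\omega(t)+\frac12\int_q^1\mu([0,t])\|r(t)\|^2dt .
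\]

Let $F_K:=\inf\widehat{\mathcal P}_K$ and $F_\infty:=\inf\mathcal P$, the infima being over all the parameters. The main theorem of \cite{C25} (Theorem 1.3 there) and the last display of its proof give
\begin{equation}\label{eq:old}
f\le F_\infty\le F_K,\qquad F_\infty=\lim_{K\to\infty}F_K .
\end{equation}
Since \eqref{eq:PK} accounts for two vertices, \cite[Theorem 3]{LO} gives in fact $2f\le F_K$. Rounding $\mu$ and using the Lipschitz estimate of \cite[Theorem 1.6]{C25} yields $F_K-F_\infty=O(K^{-1})$. Whether $F_\infty<F_K$ is not decided in \cite{C25}.

Our results are the following. In each of them $C$ depends only on $c$ and $\beta$.

\begin{theorem}\label{th:upper}
If $c$ is even or $c=3$, then for all $K\ge1$
\[
F_K-F_{K+1}\le CK^{-5},\qquad F_K-F_\infty\le CK^{-4}.
\]
\end{theorem}

For even $c$ these exponents are optimal throughout the glass phase.

\begin{theorem}\label{th:lower}
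If $c\ge4$ is even and $(c-1)\tanh^2\beta>1$, then for all $K\ge1$
\[
F_K-F_{K+1}\ge C^{-1}K^{-5},\qquad F_K-F_\infty\ge C^{-1}K^{-4}.
\]
\end{theorem}

Under these hypotheses, \eqref{eq:old} thus becomes $2f\le F_\infty\le F_K-C^{-1}K^{-4}$, and the order of the correction cannot be improved. For the remaining connectivities we lose a subpolynomial factor.

\begin{theorem}\label{th:odd}
If $c\ge5$ is odd, both bounds of Theorem~\ref{th:upper} hold for $K\ge3$ with the additional factor $\exp(C(\log\log K)^2)$.
\end{theorem}

We prove no lower bound for odd $c$, and we do not address the equality $2f=F_\infty$. In each theorem the second bound follows from the first by summation and \eqref{eq:old}, so only the first needs a proof.

\begin{remark}
The temperature condition in Theorem~\ref{th:lower} is necessary, by the usual second moment argument. The ratio $\E_JZ_N^2/(\E_JZ_N)^2$ is at most the product of $1+\theta^{2|\gamma|}$ over the cycles $\gamma$ of the graph. There are at most $Nc(c-1)^{\ell-1}$ cycles of length $\ell$, and with high probability $o(N)$ for each fixed $\ell$. If $(c-1)\theta^2<1$, the ratio is therefore $e^{o(N)}$, and concentration gives $2f=2\log2+c\log\cosh\beta$. By continuity this extends to $(c-1)\theta^2=1$. This value is \eqref{eq:PK} at $\tilde m=0$, so $F_K=2f$ for all $K$.
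\end{remark}

The proofs use the following operation on an optimal order parameter. Each copy of it independently moves the exponent $x_l$ either down or up, with mean displacement zero. If the two positions are at distance $h$ and the level carries variance $v$, the functional changes by a fourth-order term plus $O(h^2v^2(h+v))$. Moving $x_l$ onto the neighbouring exponents removes a level, while a shorter move creates one. For even $c$ the fourth-order term is minus a square.

Several tools are borrowed. Lemma~\ref{lem:tree} is the replica expansion over the Bolthausen--Sznitman coalescent \cite{BS}, in the recursive tree form of Goldschmidt and Martin \cite{GM}. Lemma~\ref{lem:pos} applies the positivity behind the bounds of \cite{FL,PT} to the two halves of a vertex; related concavity properties of Gaussian models appear in \cite{CIM,Ho}. Insertion of a level is the strategy of \cite{ACZ}. Section~\ref{sec:odd} combines a heavy path decomposition and chaining with the coding by mistakes used in online learning \cite{BPS}.

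Section~\ref{sec:not} fixes the notation, and Section~\ref{sec:exp} collects general facts about $\Phi$. Minimizers are studied in Section~\ref{sec:min}. Section~\ref{sec:split} contains the main expansion and the proof of Theorem~\ref{th:upper}. Theorems~\ref{th:lower} and~\ref{th:odd} are proved in Sections~\ref{sec:low} and~\ref{sec:odd}.

\section{Main notation and definitions}\label{sec:not}

Constants $C$, and those implied by $O(\cdot)$, depend only on $c$ and $\beta$ unless a subscript says otherwise. In particular they never depend on the number of levels or on the exponents. Put
\[
A:=c\,|\log(1-\theta)|,\qquad \rho:=1-e^{-2A},
\]
so that $|\psi_e|\le A$ and $|\psi_k|\le A$ for $k\le c$. In \eqref{eq:rec} we set $x_{M+1}:=1$. Variables with equal exponents can be merged or reordered, and unused variables can be inserted. Thus $\Phi$ is defined for any finite family of independent variables with exponents.

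A \emph{message} is a variable $m=J\tilde m$ as in the introduction, together with its exponents; we include $J$ in $\omega_0$. Its number of \emph{steps} is the number of distinct exponents in $(0,1)$. Different arguments of a functional always use independent variables. We write
\[
V(m_1,\dots,m_c):=\Phi[\psi_c],\qquad B(m_1,m_2):=\Phi[\psi_e],\qquad P(m):=V(m,\dots,m)-\frac c2B(m,m).
\]
For $K\ge0$, let $P_K$ be the infimum of $P$ over messages with at most $K$ steps. The functions $e^{\psi_k}$ and $e^{\psi_e}$ are affine in each argument, so a last level with exponent $1$ can be averaged out. Hence $F_K=2\log2+c\log\cosh\beta+2P_K$. Conversely, we can add a level with exponent $1$ that samples a spin $\s\in\{-1,1\}$ with mean $m$, and use $\s$ in place of $m$. We call this the \emph{spin form} of $m$.

The \emph{mixture} $tm+(1-t)m'$ is the message that chooses between $m$ and $m'$ by a coin with exponent $0$. The functionals $V$ and $B$ are affine in each argument under mixtures, and we extend them multilinearly. Linear combinations of messages are always meant in this formal sense. The \emph{mass} of a combination is the sum of its coefficients.

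The law \emph{tilted by $X$} draws $\omega_j$, given $\omega_{<j}$, with density $e^{x_j(\Phi_j[X]-\Phi_{j-1}[X])}$. Its total density is
\begin{equation}\label{eq:dens}
\exp\Big(X-\sum_{j=0}^M(x_{j+1}-x_j)\Phi_j[X]\Big)\in\big[e^{-2\|X\|_\infty},e^{2\|X\|_\infty}\big].
\end{equation}
Denote by $\E^X$ its expectation, and by $\Phi^X$ the recursion \eqref{eq:rec} run with its kernels. Backward induction gives
\begin{equation}\label{eq:tilt}
\Phi[X+Y]=\Phi[X]+\Phi^X[Y],\qquad \frac d{dt}\Phi[X+tY]\Big|_{t=0}=\E^XY .
\end{equation}
The kernels can be driven by independent uniform variables, so $\Phi^X$ is again an RSB expectation. They factorize when $X$ is a sum of functions of independent families.

Finally, let $o_k:=\tanh\sum_{i\le k}\operatorname{artanh}(\theta m_i)$. We denote by $\mathcal C(m_1,\dots,m_k)$ the variable $o_k$ under the law tilted by $\psi_k$. Reversing all the signs $J$ preserves $\psi_k$ and reverses $o_k$, so this is a message. It uses no new exponents. We have the identities
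\begin{equation}\label{eq:cut}
\psi_c=\psi_{c-1}+\psi_e(m_c,o_{c-1}),\qquad \psi_{2k}=\psi_k+\psi_k'+\log(1+o_ko_k'),
\end{equation}
where the primes refer to $m_{k+1},\dots,m_{2k}$.

\section{Properties of the RSB expectation}\label{sec:exp}

In this section we expand $\Phi$ over replicas. The expansion gives derivative bounds that are uniform in the number of levels, and a positivity property.

A \emph{random tree} $T$ of size $n$ is built as follows. Independently for each $r\in\{2,\dots,n\}$, choose a uniform parent $\pi(r)\in\{1,\dots,r-1\}$ and an independent label $i_r\in\{0,\dots,M\}$, equal to $i$ with probability $x_{i+1}-x_i$. Put $j_1:=0$ and $j_r:=i_r\vee j_{\pi(r)}$.

The \emph{replicas started at level $j$} are copies $\omega^1,\dots,\omega^n$ of $\omega$. The first has prescribed coordinates $\omega_{\le j}$. Replica $r\ge2$ takes its coordinates up to level $j_r\vee j$ from its parent. All other coordinates are sampled independently. When no level is mentioned, $j=0$.

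\begin{lemma}\label{lem:tree}
If $\|w\|_\infty<1$, then, for replicas started at level $j$,
\[
-\Phi_j[\log(1-w)]=\sum_{n\ge1}\frac1n\,\E_T\,\E\Big[\prod_{r=1}^nw(\omega^r)\Bigm|\omega_{\le j}\Big].
\]
\end{lemma}

\begin{proof}
Let $Y_j(t):=-\Phi_j[\log(1-tw)]$ for $t\in[0,1]$. The conditional versions of \eqref{eq:dens} and \eqref{eq:tilt} give
\[
Y_j'=\E\Big[w\exp\Big(\sum_{i=0}^M(x_{i+1}-x_i)Y_{i\vee j}\Big)\Bigm|\omega_{\le j}\Big],\qquad Y_j(0)=0 .
\]
There are $(n-1)!$ parent maps. Hence the series in the statement, with $tw$ in place of $w$, is an exponential generating function of increasing trees. Deleting the root leaves a set of increasing trees. Given $\omega^1$, their replica systems are independent, and each starts at level $i\vee j$ with probability $x_{i+1}-x_i$. By the exponential formula, the series solve the same differential system. This system is locally Lipschitz in the supremum norm, so its solution is unique.
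\end{proof}

\begin{lemma}\label{lem:der}
Let $|X|\le A$ and $p\le8$. Let $\partial^\alpha$ be a derivative of order at most $3$ in the exponents, the order of the variables being fixed. The $p$-th derivative of $\Phi$ in bounded directions $U_1,\dots,U_p$ satisfies
\[
\big|\partial^\alpha\Phi^{(p)}[X](U_1,\dots,U_p)\big|\le C\sup_{T,\,r_1,\dots,r_p}\E\prod_{a=1}^p|U_a(\omega^{r_a})| .
\]
Moreover $|\partial^\alpha\Phi_j[X]|\le C$ for every $j$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:tree} to $w=1-e^{X-A}\in[0,\rho]$. Differentiating the product $p$ times gives $n^p$ terms, each at most $\rho^{n-p}\prod_a|U_a(\omega^{r_a})|$. The exponents enter only through the law of the labels, whose derivative $\partial^\alpha$ has total mass at most $(2n)^3$ in absolute value. Since $\sum_nn^{p+2}\rho^n<\infty$, termwise differentiation is justified and gives both bounds.
\end{proof}

For messages bounded in absolute value by a constant less than $1$, define $\langle m,m'\rangle:=-\Phi[\log(1+mm')]$.

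\begin{lemma}\label{lem:pos}
The bilinear forms $\langle\cdot,\cdot\rangle$ and $-B$ are positive semidefinite. If $c\ge4$ is even, $\delta$ has mass zero and $\bar m$ is a message, then
\begin{equation}\label{eq:square}
V(\delta,\delta,\delta,\delta,\bar m,\dots,\bar m)=-\langle\eta,\eta\rangle\le0,\qquad \eta:=\mathcal C(\delta,\delta,\bar m,\dots,\bar m),
\end{equation}
where $\mathcal C$ has $c/2$ arguments and is extended multilinearly.
\end{lemma}

\begin{proof}
Use a common list of exponents for the messages involved, and set $q_T(m):=\E\prod_rm(\omega^r)$. This vanishes for odd $n$ because of the sign $J$. Lemma~\ref{lem:tree} gives
\begin{equation}\label{eq:form}
\langle m,m'\rangle=\sum_{n\text{ even}}\frac1n\E_T\,q_T(m)q_T(m'),\qquad -B(m,m')=\sum_{n\text{ even}}\frac{\theta^n}n\E_T\,q_T(m)q_T(m').
\end{equation}
This proves the first claim. For $c=2k$, \eqref{eq:tilt} and \eqref{eq:cut} give
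\[
V(m_1,\dots,m_{2k})=\Phi[\psi_k]+\Phi[\psi_k']-\langle\mathcal C(m_1,\dots,m_k),\mathcal C(m_{k+1},\dots,m_{2k})\rangle .
\]
Place two copies of $\delta$ in each half. The first two terms cancel, since $\delta$ has mass zero.
\end{proof}

\section{Some properties of the minimizers}\label{sec:min}

This section estimates how several copies of a minimizer interact through one level. We begin with existence and the cavity equation.

\begin{lemma}\label{lem:cav}
The infimum $P_K$ is attained. If $m$ is a minimizer and $m':=\mathcal C(m,\dots,m)$, with $c-1$ arguments, then $B(m'-m,m'-m)=0$. Moreover, for every $\delta$ of mass zero, with arbitrary exponents,
\begin{equation}\label{eq:cav}
V(\delta,m,\dots,m)=B(\delta,m).
\end{equation}
\end{lemma}

\begin{proof}
The value of $P$ depends only on the exponents and on the tower of conditional laws of $\tilde m$. The tower lies in the compact space obtained from $[-1,1]$ by taking probability measures $K+1$ times, and every tower arises from some $\tilde m$. By induction, each step of \eqref{eq:rec} is jointly continuous in these laws and in the exponents, including at exponent $0$. So a minimizer exists.

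By \eqref{eq:tilt} and \eqref{eq:cut}, $V(\delta,m,\dots,m)=B(\delta,m')$. Mixtures of $m$ and $m'$ have at most $K$ steps. The derivative of $P$ at $m$ towards $m'$ equals $cB(m'-m,m'-m)$. It is nonnegative by minimality and nonpositive by Lemma~\ref{lem:pos}, so it vanishes. The Cauchy--Schwarz inequality then gives $B(\delta,m'-m)=0$.
\end{proof}

From now on $m$ is a minimizer, used in spin form, with exponents $0=x_0<x_1<\dots<x_L<x_{L+1}=1$. Given $1\le l\le L$, let $m^y$ be the message obtained by changing $x_l$ into $x_l+y\in[x_{l-1},x_{l+1}]$. Define
\[
W_k:=V\big(m^{y_1}-m^{y_1'},\dots,m^{y_k}-m^{y_k'},m^{y_{k+1}},\dots,m^{y_c}\big),\qquad W_e:=B\big(m^{y_1}-m^{y_1'},m^{y_2}-m^{y_2'}\big).
\]
A \emph{chamber} is a closed set on which the order of all the displacements is fixed. By Lemma~\ref{lem:der}, these functions are $C^3$ on each chamber. Let $\|\cdot\|_*$ be the supremum, over all chambers, of the derivatives of orders $0$ to $3$.

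\begin{proposition}\label{prop:int}
There are numbers $v_l\ge0$, with $\sum_{l=1}^Lv_l\le C$, such that at level $l$
\[
\|W_e\|_*+\|W_2\|_*\le Cv_l^2,\qquad \|W_k\|_*\le Cv_l^3\quad(3\le k\le c).
\]
\end{proposition}

The proof follows three lemmas. Let $p_T^l(\omega_{\le l})$ be the law of the spins $(\s^1,\dots,\s^n)$ of the replicas started at level $l$. Define
\[
d^{(l)}(\omega_{<l},z,z')^2:=\sum_{n\ge1}n^2\rho^n\,\E_T\big\|p_T^l(\omega_{<l},z)-p_T^l(\omega_{<l},z')\big\|_1^2,\qquad v_l:=\E\,(d^{(l)})^2,
\]
where $z,z'$ are independent copies of $\omega_l$. Note that $d^{(l)}\le C$.

\begin{lemma}\label{lem:sum}
We have $\sum_lv_l\le C$.
\end{lemma}

\begin{proof}
Fix $T$ of size $n$. Call $r$ a leader if $j_r\le l$, and assign each vertex to its nearest ancestor that is a leader, possibly itself. Then $p_T^l$ is the product of the laws $p_r$ of the spins in the resulting blocks.

Consider now the replicas started at level $0$. For a leader $r$, the law of the spins of its block given $\omega^r_{\le l}$ is $p_r(\omega^r_{\le l})$. With $I$ denoting conditional mutual information, Pinsker's inequality gives
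\[
\E\|p_r(\omega_{<l},z)-p_r(\omega_{<l},z')\|_1^2\le8\,I\big(\s^1,\dots,\s^n;\omega^r_l\bigm|\omega^r_{<l}\big).
\]
For fixed $r$, the chain rule bounds the sum of the right-hand side over $l$ by $8n\log2$. The $\ell^1$ distance of products is at most the sum of the distances of the factors. Hence
\[
\sum_l\E\|p^l_T(\omega_{<l},z)-p^l_T(\omega_{<l},z')\|_1^2\le8n^3\log2,
\]
and we sum over $n$.
\end{proof}

Fix $l$ and write $v=v_l$. Let $\omega_i$ be the variables of the $i$-th copy of $m$, and $z_i:=\omega_{i,l}$. Let $\E_i$ integrate $z_i$, and put $\Delta_i:=1-\E_i$. Let $D_iY$ be $Y$ minus its value with $z_i$ replaced by an independent copy $z_i'$. The products $\Delta_S$ and $D_S$ over $i\in S$ satisfy
\[
\Delta_SY=\E_{z'}D_SY,\qquad \E(D_SY)^2=2^{|S|}\,\E(\Delta_SY)^2 .
\]
Put $d_i:=d^{(l)}(\omega_{i,<l},z_i,z_i')$ and $\bar d_i:=\E_{z_i'}d_i$. The symbol $\E_{(S)}$ integrates all the variables of the copies in $S$.

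For even $c$ and $0\le\e\le1/6$, Section~\ref{sec:low} will also need the function
\begin{equation}\label{eq:test}
\psi^\e:=\log\Big((1-\e\chi)\prod_{i\le c/2}(1+\theta\s_i)+\e\chi\prod_{i\le c/2}(1-\theta\s_i)\Big),
\end{equation}
which is bounded by $A$. Here $\chi$ is uniform on $\{1,3\}$. It is an additional variable of level $l$, with its own displacement.

Let $X$ be $\psi_c$, $\psi_e$ or $\psi^\e$, and put $\Psi:=\Phi_l[X]$. By Lemma~\ref{lem:tree},
\begin{equation}\label{eq:Psi}
\Psi=A-\sum_{n\ge1}\frac1n\E_T\int\prod_{r=1}^n\big(1-e^{X(\s_1^r,\s_2^r,\dots)-A}\big)\,d\bigotimes_ip_T^l(\omega_{i,\le l}).
\end{equation}
The integrand and its first three derivatives in $\e$ are $O(n^3\rho^n)$. Multilinearity and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:lip}
|D_S\Psi|\le C\prod_{i\in S}d_i,\qquad |\Delta_S\Psi|\le C\prod_{i\in S}\bar d_i\qquad(|S|\le2),
\end{equation}
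and the same bounds for those derivatives of $\Psi$.

\begin{lemma}\label{lem:diff}
The following holds, with $X=\psi_c$ in \textup{(2)} and \textup{(3)}.
\begin{enumerate}
\item $\|W_e\|_*+\|W_2\|_*\le Cv^2$. The same bound holds for the mixed difference of $\partial_\e^3\Phi[\psi^\e]$ in the displacements of the first two copies.
\item $\|W_3\|_*\le C\big(v^3+\E(\Delta_{\{1,2,3\}}\Psi)^2\big)$.
\item Let $c\ge4$ and $\bar v\ge v$. If $\E_{(S)}(\Delta_S\Psi)^2\le C\bar v^{|S|}$ for $|S|\in\{3,4\}$, uniformly in the remaining variables, then $\|W_4\|_*\le C\bar v^4$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a difference of order $k\in\{2,3,4\}$ and $\lambda\in[0,1]^k$, set
\[
\Psi_\lambda:=\prod_{i\le k}(\E_i+\lambda_i\Delta_i)\Psi .
\]
Each factor is an averaging operator, so $|\Psi_\lambda|\le A$. Let $\varphi(\lambda,y)$ be the RSB expectation of $\Psi_\lambda$ when $z_i$ has exponent $x_l+y_i$.

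If $\lambda_i=0$, neither $\Psi_\lambda$ nor the density \eqref{eq:dens} depends on $z_i$. In that case $\varphi$ does not depend on $y_i$, and $\partial_{\lambda_i}\varphi=0$ because $\E_i\Delta_i=0$. We apply Taylor's formula in each $\lambda_i$. It shows that the mixed difference of $\varphi(1,\dots,1,y)$ in $y_1,\dots,y_k$ equals that of
\begin{equation}\label{eq:taylor}
\int_{[0,1]^k}\prod_{i\le k}(1-\lambda_i)\;\partial_{\lambda_1}^2\cdots\partial_{\lambda_k}^2\varphi(\lambda,y)\,d\lambda .
\end{equation}

By the chain rule, the derivative in \eqref{eq:taylor} is a finite sum of terms
\[
\Phi^{(p)}[\Psi_\lambda](\partial_{S_1}\Psi_\lambda,\dots,\partial_{S_p}\Psi_\lambda),\qquad \partial_S:=\prod_{i\in S}\partial_{\lambda_i},
\]
in which each $i\le k$ belongs to exactly two of the sets $S_a$. At most two of these sets have three or more elements. Apply Lemma~\ref{lem:der}, and bound the other factors by \eqref{eq:lip}. The resulting product is at most $C\Pi\Pi'$, where each of $\Pi,\Pi'$ has one of the forms
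\[
\prod_{i\le k}\bar d_i,\qquad |\partial_S\Psi_\lambda|\prod_{i\le k,\ i\notin S}\bar d_i\quad(|S|\ge3).
\]
The factors may be evaluated at different replicas. Given the tree, however, different copies of $m$ are independent, and each replica has the original law.

The first form therefore has second moment at most $v^k$. For $k=3$ the second form has second moment $\E(\Delta_{\{1,2,3\}}\Psi)^2$. For $k=4$ it has second moment at most $C\bar v^4$: integrate the copies in $S$ first, and use Jensen's inequality. The Cauchy--Schwarz inequality completes the estimate. Derivatives in $\e$ only add bounded factors or act on existing ones, and \eqref{eq:lip} covers both cases.
\end{proof}

The three-body term is controlled by optimality.

\begin{lemma}\label{lem:three}
For $X=\psi_c$ we have $\E(\Delta_{\{1,2,3\}}\Psi)^2\le Cv^3$.
\end{lemma}

\begin{proof}
Put $x:=x_l$. The tilted conditional density of $(z_1,\dots,z_c)$ is $\varrho:=e^{x(\Psi-\Phi_{l-1}[X])}\in[e^{-2A},e^{2A}]$. Let $\widetilde\E$ draw the levels below $l$ from the tilted law, and the $z_i$ from their original law. By \eqref{eq:dens}, $\widetilde\E$ and $\E$ are comparable on nonnegative functions. With $\ell(t):=t\log t$, define
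\[
\varrho_j:=\E_{j+1}\cdots\E_c\,\varrho,\qquad I_j:=\widetilde\E\,\ell(\varrho_j),\qquad 0\le j\le c,
\]
so that $I_0=0$.

The derivative of $x^{-1}\log\E e^{xY}$ in $x$ is $x^{-2}$ times the relative entropy of the tilted law. Hence, on the chamber $y_1\le\dots\le y_c$, the derivative of $V(m^{y_1},\dots,m^{y_c})$ in $y_j$ at the origin is $x^{-2}(I_j-I_{j-1})$. Let $b_1,b_2$ be the corresponding derivatives of $B$.

Take the left and right derivatives of \eqref{eq:cav} with $\delta=m^y-m$. This gives $I_1=x^2b_1$ and $I_c-I_{c-1}=x^2b_2$. Since $y\mapsto P(m^y)$ is minimal at $0$, also $I_c=\frac c2x^2(b_1+b_2)$. Eliminating $b_1,b_2$ and summing by parts, we obtain
\begin{equation}\label{eq:trap}
0=c(I_1+I_c-I_{c-1})-2I_c=\sum_{j=3}^c(j-2)(c+1-j)\,(I_j-3I_{j-1}+3I_{j-2}-I_{j-3}).
\end{equation}

Fix $j\ge3$, and let $\varrho_{j,\lambda}:=\prod_{i\le3}(\E_i+\lambda_i\Delta_i)\varrho_j$. By exchangeability of the copies, the last bracket in \eqref{eq:trap} is the mixed difference of $\widetilde\E\,\ell(\varrho_{j,\lambda})$ over the corners of $[0,1]^3$. The derivative in $\lambda_i$ again vanishes at $\lambda_i=0$, so this difference has the form \eqref{eq:taylor}.

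By \eqref{eq:lip}, $|D_S\varrho|\le Cx\prod_{i\in S}d_i$ for $|S|\in\{1,2\}$. Put $Z_j:=\Delta_{\{1,2,3\}}\varrho_j$ and $\Pi:=\bar d_1\bar d_2\bar d_3$. The chain rule gives
\[
\partial_{\lambda_1}^2\partial_{\lambda_2}^2\partial_{\lambda_3}^2\,\ell(\varrho_{j,\lambda})\ge\frac{4Z_j^2}{\varrho_{j,\lambda}}-Cx|Z_j|\Pi-Cx^2\Pi^2\ge C^{-1}Z_j^2-Cx^2\Pi^2 .
\]
The weights in \eqref{eq:trap} are positive and $\E\Pi^2\le v^3$. It follows that $\E Z_c^2\le Cx^2v^3$.

Finally, interpolate $\varrho$ multi-affinely between the eight points that occur in $D_{\{1,2,3\}}$, and differentiate its logarithm. We get
\[
x|D_{\{1,2,3\}}\Psi|=|D_{\{1,2,3\}}\log\varrho|\le C|D_{\{1,2,3\}}\varrho|+Cx\,d_1d_2d_3 .
\]
Squaring and integrating proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:int}]
Combine Lemmas~\ref{lem:sum}, \ref{lem:diff} and~\ref{lem:three}. For $k>3$, the function $W_k$ is a signed sum of $2^{k-3}$ functions of the form $W_3$.
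\end{proof}

\section{Splitting of a level and proof of Theorem~\ref{th:upper}}\label{sec:split}

We now derive the expansion on which the three theorems rest. Keep the minimizer $m$ and the level $l$. For $0<a\le x_l-x_{l-1}$ and $0<b\le x_{l+1}-x_l$, put
\[
h:=a+b,\qquad s:=\frac bh,\qquad \bar s:=\frac ah,\qquad \delta:=m^{-a}-m^b,\qquad \bar m_t:=t\,m^{-a}+(1-t)\,m^b .
\]
In $\bar m_s$ the displacement has mean zero.

\begin{proposition}\label{prop:split}
For some $t\in[0,1]$,
\begin{equation}\label{eq:split}
P(\bar m_s)-P(m)=s^2\bar s^2\Big[\binom c4V(\delta,\delta,\delta,\delta,\bar m_t,\dots,\bar m_t)+O\big(h^2v^2(h+v)\big)\Big].
\end{equation}
For $c=3$ the first term in the bracket is absent.
\end{proposition}

For $2\le k\le c$, define
\[
G_k(y_1,\dots,y_k):=V(m^{y_1}-m,\dots,m^{y_k}-m,m,\dots,m)-\frac{\mathbf 1_{k=2}}{c-1}B(m^{y_1}-m,m^{y_2}-m).
\]
In the multilinear expansion around $m$, the linear terms cancel by \eqref{eq:cav}. Thus
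\begin{equation}\label{eq:anova}
V(m^{y_1},\dots,m^{y_c})-\frac1{c-1}\sum_{i<j}B(m^{y_i},m^{y_j})-P(m)=\sum_{|S|\ge2}G_{|S|}\big((y_i)_{i\in S}\big).
\end{equation}
Each $G_k$ vanishes when one of its arguments does. By Proposition~\ref{prop:int} and Taylor's formula, there are coefficients independent of $a,b$ such that
\begin{equation}\label{eq:G2}
\begin{gathered}
G_2(-a,-a)=\alpha_2^-a+\gamma^-a^2+O(a^3v^2),\qquad G_2(b,b)=\alpha_2^+b+\gamma^+b^2+O(b^3v^2),\\
G_2(-a,b)=\gamma^0ab+O(abhv^2),
\end{gathered}
\end{equation}
and, for $k\ge3$,
\begin{equation}\label{eq:Gk}
\begin{gathered}
G_k(-a,\dots,-a)=\alpha_k^-a+O(a^2v^3),\qquad G_k(b,\dots,b)=\alpha_k^+b+O(b^2v^3),\\
|G_k(b,-a,\dots,-a)|+|G_k(-a,b,\dots,b)|\le Cabv^3 .
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:cancel}
We have $\sum_k\binom ck\alpha_k^\pm=\sum_kk\binom ck\alpha_k^\pm=0$ and $\gamma^-+2\gamma^0+\gamma^+=O(v^3)$.
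\end{lemma}

\begin{proof}
Let $\Gamma(y,y')$ be the left-hand side of \eqref{eq:anova} at $(y,\dots,y,y')$. It is $C^1$ on each of the sets $y\le y'$ and $y\ge y'$. We have $\Gamma(0,y')=0$, and $\Gamma(y,y)=P(m^y)-P(m)$ has derivative zero at $0$. So, on both sets, the gradient of $\Gamma$ vanishes at the origin. Differentiating $\Gamma(y,y)$ and $\Gamma(y,0)$ from either side gives
\[
\sum_k\binom ck\alpha_k^\pm=\sum_k\binom{c-1}k\alpha_k^\pm=0 .
\]
Since $\binom ck-\binom{c-1}k=\frac kc\binom ck$, the first claim follows.

Let $\nu_t$ be the signed measure with masses $1,-2,1$ at $-t,0,t$. Then $\gamma^-+2\gamma^0+\gamma^+$ is the coefficient of $t^2$, as $t\downarrow0$, in
\[
\iint\Big(V(m^y,m^{y'},m,\dots,m)-\frac{B(m^y,m^{y'})}{c-1}\Big)\nu_t(dy)\,\nu_t(dy').
\]
Replace the last $c-2$ arguments by $m^b$, one at a time. Each replacement adds terms of the form $W_3$, so it changes the coefficient by $O(v^3)$.

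After the replacements, the integrand is, for $y,y'$ near $0$, a $C^3$ function of $y+y'$ and $|y-y'|$. Its quadratic Taylor terms are multiples of $(y+y')^2$, $(y-y')^2$ and $(y+y')|y-y'|$. The first two integrate to zero because $\nu_t$ has mass zero and mean zero. The third integrates to zero because it is odd and $\nu_t$ is even.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:split}]
Let $p(t):=P(\bar m_t)-P(m)$. The remainder formula of cubic Hermite interpolation gives, for some $t\in[0,1]$,
\[
p(s)=s^2(1+2\bar s)p(1)-s^2\bar s\,p'(1)+\bar s^2(1+2s)p(0)+s\bar s^2p'(0)+\frac{s^2\bar s^2}{24}p''''(t).
\]
Since $B$ is bilinear, the last term is the first term of \eqref{eq:split}. The number $p(t)$ is the mean of \eqref{eq:anova} when the $y_i$ independently equal $-a$ with probability $t$, and $b$ otherwise. The other four terms therefore add up to
\begin{align*}
\sum_{k=2}^c\binom ck\Big[&s^2\big(1-(k-2)\bar s\big)G_k(-a,\dots,-a)+ks^2\bar s\,G_k(b,-a,\dots,-a)\\
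&+\bar s^2\big(1-(k-2)s\big)G_k(b,\dots,b)+ks\bar s^2\,G_k(-a,b,\dots,b)\Big].
\end{align*}
Insert \eqref{eq:G2} and \eqref{eq:Gk}, and use $s^2a^2=s\bar s\,ab=\bar s^2b^2=s^2\bar s^2h^2$. The terms containing $\alpha_k^\pm$ cancel by Lemma~\ref{lem:cancel}. What remains is
\[
s^2\bar s^2h^2\big(\gamma^-+2\gamma^0+\gamma^++O(hv^2+v^3)\big),
\]
and Lemma~\ref{lem:cancel} applies once more.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Let $m$ attain $P_{K+1}$. If it has at most $K$ steps, then $P_K=P_{K+1}$. Otherwise put $h_l:=x_{l+1}-x_{l-1}$. As $\sum_l(h_l+v_l)\le C$, some level has $h_l+v_l\le C/K$. Take $a=x_l-x_{l-1}$ and $b=x_{l+1}-x_l$. Then $\bar m_s$ has at most $K$ steps. The first term in \eqref{eq:split} is absent for $c=3$, and nonpositive for even $c$ by \eqref{eq:square}. Hence
\[
P_K-P_{K+1}\le P(\bar m_s)-P(m)\le CK^{-5}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{th:lower}}\label{sec:low}

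Throughout this section $c=2k\ge4$ and $(c-1)\theta^2>1$. We first bound the square in \eqref{eq:square} from below.

Let $\E^+$ denote expectation for one copy of $m$, in spin form, under the law tilted by $\log(1+\theta\s)$. Define
\[
Q_j:=\E^+\big[e^{-2\beta\s}\bigm|\omega_{\le j}\big],\qquad u_l:=\E^+(Q_l-Q_{l-1})^2 .
\]

\begin{lemma}\label{lem:gain}
For every $\kappa>0$ there is $\kappa_1=\kappa_1(\kappa,c,\beta)>0$ with the following property. If $u_l\ge\kappa v_l$ and $h\le\kappa_1u_l$, then for all $t\in[0,1]$
\[
V(\delta,\delta,\delta,\delta,\bar m_t,\dots,\bar m_t)\le-\kappa_1hu_l^4 .
\]
\end{lemma}

\begin{proof}
Let $\eta$ be as in \eqref{eq:square}, with $\bar m=\bar m_t$. For $0<\e\le1/6$, let $\xi^y$ be the message $J(1-2\e\chi)$, where $\chi$ has exponent $x_l+y$. Put $\xi:=\xi^{-a}-\xi^b$.

In the common list of exponents, $x_l-a$ and $x_l+b$ are consecutive. Call \emph{special} the label that corresponds to this gap; it has probability $h$. We have $q_T(\xi)=0$ unless $T$ contains a special label, and always $|q_T(\xi)|\le2(1-2\e)^n$. So \eqref{eq:form} gives $\langle\xi,\xi\rangle\le C_\e h$.

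By \eqref{eq:tilt}, $-\langle\eta,\xi\rangle$ is the mixed difference of $\Phi[\psi^\e]$ in the displacements of $z_1$, $z_2$ and $\chi$. Here the sign of $\xi^y$ has been absorbed in the signs of the other messages. Write the difference in $\chi$ as an integral over $[-a,b]$. Lemma~\ref{lem:diff}(1) then shows that $\partial_\e^3\langle\eta,\xi\rangle=O(hv_l^2)$.

To find the first Taylor coefficients in $\e$, write
\[
\psi^\e=\sum_{i\le k}\log(1+\theta\s_i)+\log\Big(1-\e\chi\big(1-e^{-2\beta\sum_{i\le k}\s_i}\big)\Big).
\]
Tilt by the first sum, which keeps the messages independent, and apply Lemma~\ref{lem:tree} for small $\e$. The terms of orders $0$ and $1$ do not depend on the exponent of $\chi$, so they drop out. At order $2$, the difference of $\E\chi^1\chi^2$ equals $1$ if the only label is special, and $0$ otherwise. Thus
\begin{equation}\label{eq:pair}
\langle\eta,\xi\rangle=\frac{\e^2h}2\Big[R_2(\delta)^2R_2(\bar m_t)^{k-2}-2R_1(\delta)^2R_1(\bar m_t)^{k-2}\Big]+O(\e^3hv_l^2).
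\end{equation}
Here $R_1$ is the tilted mean of $e^{-2\beta\s}$, and $R_2$ is the tilted mean of $e^{-2\beta(\s^1+\s^2)}$ for two replicas with the special label. On messages, both take values in $[e^{-4\beta},e^{4\beta}]$.

These two replicas share $\omega_{\le l}$ in $m^{-a}$, and only $\omega_{<l}$ in $m^b$. By \eqref{eq:dens} and Lemma~\ref{lem:der}, displacing $x_l$ multiplies the tilted density by $1+O(h)$. Therefore
\[
R_1(\delta)=O(h),\qquad R_2(\delta)=\E^+Q_l^2-\E^+Q_{l-1}^2+O(h)=u_l+O(h).
\]
So \eqref{eq:pair} is at least $\e^2h\,(C^{-1}u_l^2-Ch^2-C\e v_l^2)$. Fix $\e$ small in terms of $\kappa$, and let $h/u_l$ be small. Then $\langle\eta,\xi\rangle\ge C_\kappa^{-1}hu_l^2$. The inequality $\langle\eta,\xi\rangle^2\le\langle\eta,\eta\rangle\langle\xi,\xi\rangle$ and \eqref{eq:square} finish the proof.
\end{proof}

The next two lemmas show that the numbers $u_l$ cannot all be too small.

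\begin{lemma}\label{lem:first}
We have $P_1<P_0$.
\end{lemma}

\begin{proof}
Let $\nu$ be the symmetric law on $[-1,1]$ of a message attaining $P_0$. The message $J\e$ gives
\[
P=-\frac c4\theta^2\big((c-1)\theta^2-1\big)\e^4+O(\e^6),
\]
so $\nu$ is not concentrated at $0$. Let $m_1,\dots,m_c$ be independent with law $\nu$. By Lemma~\ref{lem:cav} and \eqref{eq:form}, $o_{c-1}$ has the same moments as $\nu$, hence has law $\nu$.

Sampling $\nu$ at exponent $y>0$ instead of $0$ gives a one-step message, with
\[
P=P_0+\frac y2\Big(\operatorname{Var}\psi_c-\frac c2\operatorname{Var}\psi_e\Big)+O(y^2).
\]
Let $a_j$ and $e_j$ be the total variances of the components of order $j$ in the Hoeffding decompositions of $\psi_c$ and $\psi_e$. By \eqref{eq:cut}, $\psi_c$ and $\psi_e(m_c,o_{c-1})$ agree after centering in $m_c$. Take second moments of these centered functions, and then of their conditional expectations given $m_c$. This gives
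\[
\frac1c\sum_jja_j=\frac{e_1+2e_2}2,\qquad \frac{a_1}c=\frac{e_1}2 .
\]
Consequently $\operatorname{Var}\psi_c-\frac c2\operatorname{Var}\psi_e=-\sum_{j\ge3}(j/2-1)a_j$.

If this sum were zero, the third mixed differences of $\psi_c$ would vanish on the support of $\nu^{\otimes c}$. Take $t>0$ in the support of $\nu$, and put $w:=\operatorname{artanh}(\theta t)$ and $w':=(c-3)w>0$. The difference between $t$ and $-t$ in three arguments, the others being $t$, equals
\[
\int_0^\infty(\log\cosh)'''(y)\,\big[\varphi(y-w')-\varphi(y+w')\big]\,dy,
\]
where $\varphi$ is the threefold convolution of $\mathbf 1_{[-w,w]}$. The first factor is negative. The bracket is nonnegative and not identically zero, since $\varphi$ is even, unimodal and compactly supported. So the integral is negative, a contradiction.
\end{proof}

\begin{lemma}\label{lem:level}
There is $\kappa=\kappa(c,\beta)>0$ such that every minimizer for $P_K$, $K\ge1$, has a level with
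\[
u_l\ge\kappa\,(v_l+h_l+K^{-1}).
\]
\end{lemma}

\begin{proof}
Let $m(\omega_{\le L})$ be the untilted conditional mean of $\s$, and let $m_0:=\E[m\mid\omega_0]$, a message with no steps. We have $Q_L=(1-\theta m)/(1+\theta m)$, which is a bi-Lipschitz function of $m$. With \eqref{eq:dens}, this gives
\[
\E\operatorname{Var}(m\mid\omega_0)\le C\,\E^+(Q_L-Q_0)^2=C\sum_lu_l .
\]
By \eqref{eq:dens} and \eqref{eq:tilt}, $P$ is Lipschitz for the $L^1$ distance between messages defined on the same variables. Hence
\[
0<P_0-P_1\le P(m_0)-P(m)\le C\Big(\sum_lu_l\Big)^{1/2}.
\]
Since $\sum_l(v_l+h_l+K^{-1})\le C$, the claim follows.
\end{proof}

The level just found may be very close to a neighbour, which leaves little room to split it. In that case it is cheap to remove, and we compare the two operations.

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Put $g_K:=P_K-P_{K+1}$. Let $m$ attain $P_K$, with $K\ge1$, and take $l$ from Lemma~\ref{lem:level}. Write $u:=u_l$ and $a_*:=(x_l-x_{l-1})\wedge(x_{l+1}-x_l)$.

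First take $a$ and $b$ maximal. Then $\bar m_s$ has at most $K-1$ steps, and $s\bar sh=ab/h\le a_*$. By \eqref{eq:split} and \eqref{eq:square},
\begin{equation}\label{eq:remove}
g_{K-1}\le C_1a_*^2u^3 .
\end{equation}

Next take $a=b=a_*\wedge\kappa_2u$, where $\kappa_2>0$ is a small constant. Then $\bar m_s$ has at most $K+1$ steps. By \eqref{eq:split} and Lemma~\ref{lem:gain},
\begin{equation}\label{eq:add}
g_K\ge\frac{\kappa_1}8au^4-Ca^2u^3\ge\frac{\kappa_1}{16}au^4 .
\end{equation}

We may also assume $C_1\kappa_2\le\kappa_1/16$. If $a_*\le\kappa_2u$, then \eqref{eq:remove} and \eqref{eq:add} give $g_K\ge g_{K-1}$. Otherwise \eqref{eq:add} gives $g_K\ge C^{-1}u^5\ge C^{-1}K^{-5}$. In both cases
\[
g_K\ge g_{K-1}\wedge C^{-1}K^{-5}.
\]
By induction $g_K\ge g_0\wedge C^{-1}K^{-5}$, and $g_0>0$ by Lemma~\ref{lem:first}.
\end{proof}

\section{Proof of Theorem~\ref{th:odd}}\label{sec:odd}

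For odd $c$ we do not know the sign of the first term in \eqref{eq:split}. We bound its size through Lemma~\ref{lem:diff}(3). This requires a variant of Lemma~\ref{lem:sum} with a maximum over trees inside the sum.

Fix a message in spin form with $L$ steps. A \emph{scheme} is a finite set $R$ of replicas with a refining sequence of partitions, indexed by the levels $0,\dots,L+1$, that goes from one block to singletons. Replicas in the same block at level $j$ share $\omega_j$, and all other variables are independent. A \emph{test} of size $|R|$ is a scheme with a function $g:\{-1,1\}^R\to[-1,1]$. A \emph{subtest} is obtained by restricting the scheme to a nonempty subset and freezing the other spins.

In each scheme choose one replica, the \emph{spine}, by following a largest sub-block at each level. Let $Y_g(\omega)$ be the conditional mean of $g$ given that the spine carries the variables $\omega$.

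\begin{lemma}\label{lem:max}
Let $\mathcal F$ be a finite family of tests, closed under subtests. Let $\mathcal F_n$ consist of those of size at most $n$, and put $\Lambda:=\log((2L+3)|\mathcal F|)$. Define
\[
E_n:=\sup\sum_{t\ge1}\E\max_{g\in\mathcal F_n}\big(\E[Y_g\mid\mathcal G_t]-\E[Y_g\mid\mathcal G_{t-1}]\big)^2,
\]
the supremum being over all filtrations $(\mathcal G_t)$. Then $E_n\le(Cn\Lambda)^{C\log(2n)}$.
\end{lemma}

\begin{proof}
Clearly $E_n\le|\mathcal F|$. Also $E_1\le1$, because a test of size one is affine in $\s$ with slope at most $1$. It suffices to prove
\begin{equation}\label{eq:double}
E_{2n}\le Cn^2\Lambda^3(1+E_n).
\end{equation}

\medskip\noindent\textbf{Step 1: coding.} Fix $\e\in(0,1]$. An observer of $\omega$ makes announcements in stages $j=0,\dots,L$. Let $\mathcal H$ be the $\s$--algebra generated by the announcements made so far. In stage $j$, suppose that some $g\in\mathcal F_n$ satisfies
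\[
\big|\E[Y_g\mid\omega_{\le j}]-\E[Y_g\mid\mathcal H]\big|>\e .
\]
Then the observer announces a \emph{correction}, consisting of $j$, the first such $g$, and the sign of the difference. This is repeated, with $\mathcal H$ updated, until no such $g$ exists. The observer then announces the end of the stage.

An atom of $\mathcal H$ reached in stage $j$ is determined by $\omega_{\le j}$. So each correction moves $\E[Y_g\mid\mathcal H]$ by more than $\e$, and the expected number of corrections is at most $E_n\e^{-2}$. Write the list $Z_\e$ of corrections with a terminal symbol. It uses an alphabet of size at most $e^\Lambda$, so its entropy is at most $\Lambda(1+E_n\e^{-2})$.

\medskip\noindent\textbf{Step 2: approximation.} Let $g\in\mathcal F_{2n}$. The blocks that split off from the spine have size at most $n$, and they are independent given the spine. A block that splits off after level $j$ has conditional law $g'\mapsto\E[Y_{g'}\mid\omega_{\le j}]$.

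Replace this law by the probability law $g'\mapsto\E[Y_{g'}\mid\mathcal H]$, with $\mathcal H$ taken just before the end of stage $j$ is announced. Since $\mathcal F$ is closed under subtests, each replacement changes the mean of $g$ by at most $\e$. We obtain a function $Y_g^\e$ of $(Z_\e,\s)$ with $|Y_g^\e|\le1$ and $|Y_g-Y_g^\e|\le2n\e$.

\medskip\noindent\textbf{Step 3: chaining.} Consider any family of functions, bounded by $b$, of one discrete variable of entropy $H$. By Pinsker's inequality and the chain rule, the sum that defines $E_n$ is at most $2b^2H$ for this family. Put $\e_i:=2^{-i}$ and $i_*:=\lceil\Lambda\rceil$, and write
\[
Y_g=Y_g^{\e_0}+\sum_{i=1}^{i_*}\big(Y_g^{\e_i}-Y_g^{\e_{i-1}}\big)+\big(Y_g-Y_g^{\e_{i_*}}\big).
\]
For $0\le i\le i_*$, the $i$-th term is bounded by $6n\e_i$ and depends on a variable of entropy at most $C\Lambda(1+E_n)\e_i^{-2}$. Its sum is thus at most $Cn^2\Lambda(1+E_n)$. For the remainder, bound the maximum over $g$ by the sum over $g$, which gives $|\mathcal F|(2n\e_{i_*})^2\le4n^2$. Minkowski's inequality yields \eqref{eq:double}.
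\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:odd}]
Let $m$ attain $P_{K+1}$. As before, we may assume $L=K+1$. Let $n_0=O(\log K)$ be such that $\rho^{n_0}\le K^{-4}$. For trees $T,T'$ put
\[
\dot p^l_T:=(1-\E_{\omega_l})p_T^l,\qquad v_{l,T}:=\E\|\dot p_T^l\|_1^2,\qquad \Sigma^l_{T,T'}:=\E\big[\dot p^l_T\otimes\dot p^l_{T'}\big].
\]
For every $l$ and all $T,T'$ of size at most $n_0$, consider the scheme of $T$ started at level $l$. Equip it with the functions $\operatorname{sign}\Sigma^l_{T,T'}(\cdot,\tau)$, where $\tau$ ranges over the spin configurations of $T'$. Let $\mathcal F$ consist of these tests and their subtests.

There are at most $(n(L+1))^n$ trees of size $n$ with positive probability, and a test of size $n$ has at most $3^n$ subtests. So $\Lambda=O(\log^2K)$. Define
\[
v_l':=\E\max_{g\in\mathcal F}\big(\E[Y_g\mid\omega_{\le l}]-\E[Y_g\mid\omega_{<l}]\big)^2,\qquad \bar v_l:=v_l+v_l'+K^{-1}.
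\]
By Lemmas~\ref{lem:sum} and~\ref{lem:max}, $\sum_l\bar v_l\le C\exp(C(\log\log K)^2)$.

For a test $g$ on the scheme of $T$ started at level $l$, we have $\int g\,dp_T^l=\E[Y_g\mid\omega_{\le l}]$. Integrating $\Sigma^l_{T,T'}$ against its sign and using the Cauchy--Schwarz inequality gives $\|\Sigma^l_{T,T'}\|_1^2\le v_l'\,v_{l,T'}$. The same holds with $T$ and $T'$ exchanged. Thus, for sizes at most $n_0$,
\[
\|\Sigma^l_{T,T'}\|_1^4\le(v_l')^2\,v_{l,T}\,v_{l,T'} .
\]
For all sizes, $\|\Sigma^l_{T,T'}\|_1\le4$. Also $\sum_n\rho^n\E_Tv_{l,T}\le v_l$.

Now apply $\Delta_S$ to \eqref{eq:Psi}, square, and integrate the copies in $S$. With $T,T'$ independent of sizes $n,n'$, we get, uniformly in the other copies,
\[
\E_{(S)}(\Delta_S\Psi)^2\le\sum_{n,n'}\rho^{n+n'}\,\E_{T,T'}\|\Sigma^l_{T,T'}\|_1^{|S|}.
\]
For $|S|=4$ the right-hand side is at most $(v_l'v_l)^2+CK^{-4}\le C\bar v_l^4$. For $|S|=3$ it is at most $C\bar v_l^3$, by H\"older's inequality. Lemma~\ref{lem:diff}(3) gives $\|W_4\|_*\le C\bar v_l^4$. Since $W_4$ vanishes when $y_1=y_1'$,
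\[
|V(\delta,\delta,\delta,\delta,\bar m_t,\dots,\bar m_t)|\le Ch\bar v_l^4 .
\]

Choose $l$ with $h_l+\bar v_l\le CK^{-1}\exp(C(\log\log K)^2)$, and take $a$ and $b$ maximal in Proposition~\ref{prop:split}. Then $P_K-P_{K+1}\le C(h_l+\bar v_l)^5$, which is the required bound.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ABMM} T. Aspelmeier, A. Billoire, E. Marinari and M. A. Moore, \emph{Finite size corrections in the Sherrington--Kirkpatrick model}, arXiv:0711.3445.
\bibitem{ACZ} A. Auffinger, W.-K. Chen and Q. Zeng, \emph{The SK model is infinite step replica symmetry breaking at zero temperature}, Comm. Pure Appl. Math. \textbf{73} (2020).
\bibitem{BPS} S. Ben-David, D. P\'al and S. Shalev-Shwartz, \emph{Agnostic online learning}, Proceedings of COLT, 2009.
\bibitem{BS} E. Bolthausen and A.-S. Sznitman, \emph{On Ruelle's probability cascades and an abstract cavity method}, Comm. Math. Phys. \textbf{197} (1998).
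\bibitem{CIM} H.-B. Chen, V. Issa and J.-C. Mourrat, \emph{Free energy of non-convex multi-species spin glasses with centered Ising spins}, arXiv:2606.16636.
\bibitem{CP} A. Coja-Oghlan and W. Perkins, \emph{Spin systems on Bethe lattices}, arXiv:1808.03440.
\bibitem{C18} F. Concetti, \emph{The full replica symmetry breaking in the Ising spin glass on random regular graph}, arXiv:1712.00367.
\bibitem{C25} F. Concetti, \emph{Properties of the full replica symmetry breaking free energy functional of the Ising spin glass on random regular graph}, arXiv:2508.17049.
\bibitem{FL} S. Franz and M. Leone, \emph{Replica bounds for optimization problems and diluted spin systems}, J. Stat. Phys. \textbf{111} (2003).
\bibitem{GM} C. Goldschmidt and J. B. Martin, \emph{Random recursive trees and the Bolthausen--Sznitman coalescent}, Electron. J. Probab. \textbf{10} (2005).
\bibitem{Ho} F.-H. Ho, \emph{A concavity theorem for the Parisi PDE}, arXiv:2606.15432.
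\bibitem{LO} M. Lelarge and M. Oulamara, \emph{Replica bounds by combinatorial interpolation for diluted spin systems}, arXiv:1708.02457.
\bibitem{Lop} P. Lopatto, \emph{Full replica symmetry breaking in the Sherrington--Kirkpatrick model}, arXiv:2607.11756.
\bibitem{MP} M. M\'ezard and G. Parisi, \emph{The Bethe lattice spin glass revisited}, Eur. Phys. J. B \textbf{20} (2001).
\bibitem{OAI} OpenAI, \emph{The M\'ezard--Parisi formula for diluted spin glasses}, preprint, 2026, github.com/openai/math.
\bibitem{Pan} D. Panchenko, \emph{The M\'ezard--Parisi formula}, arXiv:2610.39545.
\bibitem{PT} D. Panchenko and M. Talagrand, \emph{Bounds for diluted mean-fields spin glass models}, Probab. Theory Related Fields \textbf{130} (2004).
\bibitem{Par} G. Parisi, \emph{A sequence of approximated solutions to the S-K model for spin glasses}, J. Phys. A \textbf{13} (1980), L115--L121.
\bibitem{SO} M. J. Schmidt and R. Oppermann, \emph{New technique for replica symmetry breaking with application to the SK-model at and near $T=0$}, arXiv:0801.1756.
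\end{thebibliography}
\end{document}
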